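\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb X}
\newcommand{\cX}{\mathcal X}
\newcommand{\M}{\mathbf M}
\newcommand{\sP}{\mathscr P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{A short proof of the Mecke-type characterization\\
of the Dirichlet--Ferguson measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dello Schiavo and Lytvynov's Mecke-type
characterization of the Dirichlet--Ferguson measure, for any non-zero finite
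parameter measure on any measurable space. The tools are the moments of the
Dirichlet distribution, the monotone class theorem, and one elementary
integral. The variant of the identity that involves the mass of the sampled
point is proved for diffuse parameters on spaces with measurable diagonal. We
show that this variant can fail if only points are assumed measurable, and for
atomless parameters we determine exactly when it holds.
\end{abstract}

\section{Introduction and the main result}

Fix a measurable space $(\X,\cX)$. Let $\M$ be the set of all measures on it,
finite or not, with the $\sigma$-algebra generated by the evaluations
$\mu\mapsto\mu A$, $A\in\cX$. Let $\sP\subseteq\M$ be the set of probability
measures. A \emph{random measure} is a random element of $\M$, and a
\emph{random probability} is one that lies in $\sP$ almost surely. When points
are measurable we write $\mu(x):=\mu\{x\}$.

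\paragraph{Poisson measures}
Mecke~\cite{Mec67} identified the Poisson process $\gamma$ with intensity
$\sigma$ through the relation
\[
\E\Big[\int F(\gamma,x)\dd\gamma(x)\Big]
=\int\E\big[F(\gamma+\delta_x,x)\big]\dd\sigma(x),\qquad F\ge0 .
\]
Dello Schiavo and Lytvynov~\cite{DSL23} gave a counterpart for the
Dirichlet--Ferguson process (defined in \S\ref{s:prel}), in which adding a
point is replaced by the operation
\[
\mu\longmapsto\mu^{x,t}:=(1-t)\mu+t\delta_x,\qquad x\in\X,\quad t\in[0,1).
\]

\paragraph{Main result}
The purpose of this note is a simpler proof of their theorem.

\begin{theorem}[cf.\ {\cite[Thm.~1.1]{DSL23}}]\label{t:main}
Let $\sigma$ be a finite measure on $(\X,\cX)$ with $\beta:=\sigma\X>0$. For a
random measure $\eta$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\eta$ is a Dirichlet--Ferguson process with parameter $\sigma$;
\item[(ii)] for all measurable $G\colon\M\to[0,\infty)$,
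\begin{equation}\label{eq:G}
\E\big[\eta\X\,G(\eta)\big]
=\int\!\!\int_0^1\E\big[G(\eta^{x,t})\big](1-t)^{\beta-1}\dd t\dd\sigma(x).
\end{equation}
\end{enumerate}
In this case, for all non-negative or bounded measurable $F$ on $\sP\times\X$,
\begin{equation}\label{eq:F}
\E\Big[\int F(\eta,x)\dd\eta(x)\Big]
=\int\!\!\int_0^1\E\big[F(\eta^{x,t},x)\big](1-t)^{\beta-1}\dd t\dd\sigma(x).
\end{equation}
If in addition the diagonal of $\X\times\X$ belongs to $\cX\otimes\cX$ and
$\sigma$ is diffuse (all points are $\sigma$-null), then for all non-negative
or bounded measurable $R$ on $\sP\times\X\times[0,1]$,
\begin{equation}\label{eq:R}
\E\Big[\int R\big(\eta,x,\eta(x)\big)\dd\eta(x)\Big]
=\int\!\!\int_0^1\E\big[R(\eta^{x,t},x,t)\big](1-t)^{\beta-1}\dd t\dd\sigma(x).
\end{equation}
\end{theorem}

\begin{remark}\label{r:hyp}
In~\cite{DSL23} points are assumed measurable and $\sigma$ atomless. The
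equivalence and~\eqref{eq:F} need neither assumption. For~\eqref{eq:R}, on the
other hand, the condition on the diagonal is not stated in~\cite{DSL23}. It is
used there tacitly: the proof inserts $R(\mu,x,\mu(x))$ into~\eqref{eq:F}, and
the joint measurability of $(\mu,x)\mapsto\mu(x)$ is equivalent to that
condition. (Hjort~\cite{Hjo26} points out the same measurability issue in a
related argument.) The condition holds on all separable metric spaces and all
Borel spaces. It cannot simply be dropped, since \eqref{eq:R} is then false in
general (Example~\ref{ex}). Proposition~\ref{p:sharp} proves~\eqref{eq:R},
under the hypotheses of~\cite{DSL23}, in every case in which it is true.
\end{remark}

\begin{remark}\label{r:range}
In (ii) one may equally let $G$ take values in $(0,\infty)$ or in $[0,\infty]$.
Indeed, for $G=1$ the right-hand side of~\eqref{eq:G} equals $1$, so constants
may be added to or subtracted from $G$, and monotone convergence applies.
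\end{remark}

\paragraph{Earlier proofs and the present one}
In~\cite{DSL23}, identity~\eqref{eq:F} is obtained by passing from the Poisson
process to the gamma process, splitting off the independent total mass, and
changing variables. Last~\cite[Thm.~2.1]{Las20} gives a shorter version of this
route on arbitrary spaces. An older route combines Ferguson's posterior
formula~\cite{Fer73} with the beta--gamma lemma on convex combinations of
independent Dirichlet vectors. This lemma also underlies Sethuraman's
proof~\cite[\S3]{Set94} that the Dirichlet--Ferguson process is the only random
\emph{probability} satisfying~\eqref{eq:G}; uniqueness is shown there by
iteration. See~\cite{HL14} for another treatment of that fixed-point equation.

We use no auxiliary Poisson or gamma variables, no posterior, no beta--gamma
lemma and no change of variables. The idea is to test~\eqref{eq:F} only on
functions that do not see the added atom:
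\[
F(\mu,x)=\one_B(x)\,\mu A_1\cdots\mu A_n,
\qquad A_1,\dots,A_n\ \text{disjoint from } B .
\]
For these, $F(\mu^{x,t},x)=(1-t)^nF(\mu,x)$, and \eqref{eq:F} becomes a
statement about the ratio of two Dirichlet moments. They suffice because they
are closed under products and generate the $\sigma$-algebra.

The closest earlier computation is in~\cite[\S4]{Las20}. In proving a converse
to~\eqref{eq:F}, Last tests it on indicators times general monomials. This gives
a recursion with binomial coefficients and Beta integrals, which he verifies
for the Dirichlet moments by an inductive identity for gamma functions. A
two-point instance of our test functions appears in~\cite[Rem.~3.2]{Las20}.
What we add is that the one-term cases of the recursion already
imply~\eqref{eq:F}, so that no sum has to be evaluated.

Our proof of (ii)$\Rightarrow$(i) is a pared-down form of the moment argument
in~\cite{DSL23}, and the step showing $\eta\X=1$ is taken from there. We keep
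only the leading coefficient of their recurrence, and need neither its explicit
form nor polarization.

\paragraph{Plan of the work}
Section~\ref{s:prel} contains the definitions and two short lemmas.
Section~\ref{s:proof} proves Theorem~\ref{t:main} and two corollaries.
Section~\ref{s:atoms}, which is not needed for the theorem,
examines~\eqref{eq:R} when the diagonal is not measurable.

\section{Preliminaries}\label{s:prel}

\paragraph{The Dirichlet--Ferguson measure}
For $\alpha\in(0,\infty)^k$, the Dirichlet distribution $D_\alpha$ is the
probability measure on the simplex $\{y\in[0,1]^k:\sum_iy_i=1\}$ with density
proportional to $\prod_iy_i^{\alpha_i-1}$. If some, but not all, of the
$\alpha_i$ vanish, the corresponding coordinates are set to $0$. A random
probability $\eta$ is a \emph{Dirichlet--Ferguson process with parameter
$\sigma$} (``intensity $\sigma$'' in~\cite{DSL23}) if
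\[
(\eta X_1,\dots,\eta X_k)\sim D_{(\sigma X_1,\dots,\sigma X_k)}
\]
for every finite measurable partition $(X_1,\dots,X_k)$ of $\X$. Such a process
exists for every non-zero finite $\sigma$~\cite[\S4]{Fer73}, though the proof
does not depend on this (Remark~\ref{r:exist}). Write
$a^{(n)}:=a(a+1)\cdots(a+n-1)$ and $a^{(0)}:=1$. As the density of $D_\alpha$
has normalizing constant $\prod_i\Gamma(\alpha_i)/\Gamma(\sum_i\alpha_i)$, the
moments of $\eta$ are
\begin{equation}\label{eq:mom}
\E\big[(\eta X_1)^{n_1}\cdots(\eta X_k)^{n_k}\big]
=\frac{(\sigma X_1)^{(n_1)}\cdots(\sigma X_k)^{(n_k)}}{\beta^{(n_1+\dots+n_k)}} .
\end{equation}
This remains true when some $\sigma X_i$ vanish.

\paragraph{Monomials}
A \emph{monomial of degree $n\ge0$} is a function on $\sP$ of the form
$M(\mu)=\mu A_1\cdots\mu A_n$ with $A_j\in\cX$, the empty product being $1$. It
\emph{avoids} $B\in\cX$ if every $A_j$ is disjoint from $B$.

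\begin{lemma}\label{l:ratio}
If $\eta$ is a Dirichlet--Ferguson process with parameter $\sigma$ and $M$ is a
monomial of degree $n$ avoiding $B$, then
\begin{equation}\label{eq:ratio}
\E\big[\eta B\,M(\eta)\big]=\frac{\sigma B}{\beta+n}\,\E\big[M(\eta)\big].
\end{equation}
\end{lemma}

\begin{proof}
Both sides are additive in each of the sets $B,A_1,\dots,A_n$. We may therefore
assume that these sets are cells of one partition, with $A_j\neq B$ for all
$j$. In~\eqref{eq:mom}, raising the exponent of $\eta B$ from $0$ to $1$
multiplies the numerator by $\sigma B$ and the denominator by $\beta+n$.
\end{proof}

We use the functional monotone class theorem~\cite[\S2.12]{Bog07} in the
following form: \emph{if a family of bounded real functions contains $1$ and is
closed under products, then a finite measure on the $\sigma$-algebra generated
by the family is determined by the integrals of its members.} For instance, the
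monomials determine finite measures on $\sP$.

\begin{lemma}\label{l:det}
The functions $(\mu,x)\mapsto\one_B(x)M(\mu)$, where $B\in\cX$ and $M$ is a
monomial avoiding $B$, determine finite measures on $\sP\times\X$.
\end{lemma}

\begin{proof}
The family contains $1$. It is closed under products, because $MM'$ avoids
$B\cap B'$ when $M$ avoids $B$ and $M'$ avoids $B'$. It generates the product
$\sigma$-algebra, because its linear span contains $\one_A(x)$ and
\[
\mu A=\one_{A^c}(x)\,\mu A+\one_A(x)-\one_A(x)\,\mu A^c
\]
for every $A\in\cX$.
\end{proof}

Finally, for measurable $F\ge0$ on $\sP\times\X$ and $S\in\cX\otimes\cX$, the
maps
\begin{equation}\label{eq:meas}
\mu\longmapsto\int F(\mu,x)\dd\mu(x),\qquad
(\mu,x)\longmapsto\mu\{y:(x,y)\in S\}
\end{equation}
are measurable on $\sP$ and $\sP\times\X$ respectively. This is clear for
rectangles and extends in the usual way.

\section{Proof and corollaries}\label{s:proof}

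Let $\dd\pi(x,t):=(1-t)^{\beta-1}\dd t\dd\sigma(x)$ on $\X\times[0,1)$. The only
integral to be computed is
\begin{equation}\label{eq:int}
\int\one_B(x)\,(1-t)^n\dd\pi(x,t)=\frac{\sigma B}{\beta+n},
\qquad B\in\cX,\quad n\ge0 .
\end{equation}
In particular, $\pi$ is a probability measure.

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{The identities.} Assume (i). Each side of~\eqref{eq:F} is the integral of
$F$ against a probability measure on $\sP\times\X$. By Lemma~\ref{l:det} it is
enough to take $F(\mu,x)=\one_B(x)M(\mu)$, with $M$ a monomial of degree $n$
avoiding $B$. For $x\in B$ we have $M(\eta^{x,t})=(1-t)^nM(\eta)$. Hence,
by~\eqref{eq:int} and Lemma~\ref{l:ratio},
\[
\int\E\big[F(\eta^{x,t},x)\big]\dd\pi(x,t)
=\frac{\sigma B}{\beta+n}\,\E\big[M(\eta)\big]
=\E\big[\eta B\,M(\eta)\big]
=\E\Big[\int F(\eta,x)\dd\eta(x)\Big].
\]
This proves~\eqref{eq:F}, and the choice $F(\mu,x)=G(\mu)$ gives (ii).

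If the diagonal is measurable, then so is $F(\mu,x):=R(\mu,x,\mu(x))$,
by~\eqref{eq:meas}. Each $\mu\in\sP$ charges at most countably many points, so
for diffuse $\sigma$ we have $\mu^{x,t}(x)=t$ for $\pi$-a.e.\ $(x,t)$. By
Fubini's theorem, \eqref{eq:F} for this $F$ is~\eqref{eq:R}.

\medskip
\emph{The converse.} Assume (ii). The choices $G=1$ and $G(\mu)=\mu\X$ (see
Remark~\ref{r:range}) give in turn
\[
\E[\eta\X]=1,\qquad
\E\big[(\eta\X)^2\big]=\int\big((1-t)\,\E[\eta\X]+t\big)\dd\pi(x,t)=1 .
\]
Thus $\eta\X=1$ almost surely.

Let $\zeta$ be a Dirichlet--Ferguson process with parameter $\sigma$; it
satisfies (ii) by the first part. For a monomial $M$ of degree $n$ put
$\Delta M:=\E[M(\eta)]-\E[M(\zeta)]$. We show $\Delta M=0$ by induction on $n$,
the case $n=0$ being trivial. For fixed $(x,t)$,
\[
M(\mu^{x,t})=\prod_{j=1}^n\big((1-t)\,\mu A_j+t\,\one_{A_j}(x)\big)
\]
is $(1-t)^nM(\mu)$ plus a linear combination of monomials of lower degree.
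Subtract~\eqref{eq:G} for $\zeta$ from~\eqref{eq:G} for $\eta$, with $G=M$ on
$\sP$. The terms of lower degree cancel by the induction hypothesis, and
\eqref{eq:int} leaves
\[
\Delta M=\frac{\beta}{\beta+n}\,\Delta M .
\]
As $n\ge1$, this forces $\Delta M=0$. Since monomials determine finite measures
on $\sP$, the laws of $\eta$ and $\zeta$ coincide.
\end{proof}

\begin{remark}\label{r:exist}
The existence of $\zeta$ on $(\X,\cX)$ is only a convenience. Given a finite
partition $(X_1,\dots,X_k)$, restrict $\eta$ and $\sigma$ to the finite
$\sigma$-algebra that it generates; property (ii) is inherited. On this
$\sigma$-algebra define $\zeta$ by
$(\zeta X_1,\dots,\zeta X_k)\sim D_{(\sigma X_1,\dots,\sigma X_k)}$. The proof
of Lemma~\ref{l:ratio} then needs~\eqref{eq:mom} for this one partition only.
So the argument above applies and shows that $(\eta X_1,\dots,\eta X_k)$ has
the required law.
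\end{remark}

\begin{corollary}
Let $\sigma$ be finite and non-zero. A random probability $\eta$ is a
Dirichlet--Ferguson process with parameter $\sigma$ if and only
if~\eqref{eq:ratio} holds for all $B\in\cX$, all $n\ge0$ and all monomials of
degree $n$ avoiding $B$.
\end{corollary}

\begin{proof}
Necessity is Lemma~\ref{l:ratio}. Conversely, \eqref{eq:ratio} is the only
property of the random probability $\eta$ that was used to derive (ii), and
(ii) implies (i).
\end{proof}

Relation~\eqref{eq:ratio} is the part of the Blackwell--MacQueen urn
rule~\cite{BM73} that concerns sets not yet visited: after $n$ draws outside
$B$, the next draw falls in $B$ with probability $\sigma B/(\beta+n)$.

Since $\sigma$ may have atoms, the finite-dimensional characterization
in~\cite[\S3]{DSL23} is now a special case of the theorem. Write
$|y|:=y_1+\dots+y_k$, and let $e_1,\dots,e_k$ be the standard basis of
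$\mathbb R^k$.

\begin{corollary}
Let $\alpha\in(0,\infty)^k$. A random vector $Y$ in $[0,\infty)^k$ has law
$D_\alpha$ if and only if, for all measurable $g\ge0$,
\[
\E\big[|Y|\,g(Y)\big]
=\sum_{i=1}^k\alpha_i\int_0^1\E\big[g((1-t)Y+te_i)\big](1-t)^{|\alpha|-1}\dd t .
\]
\end{corollary}

\begin{proof}
Take $\X=\{1,\dots,k\}$, $\sigma=\sum_i\alpha_i\delta_i$ and
$\eta=\sum_iY_i\delta_i$ in Theorem~\ref{t:main}.
\end{proof}

\section{The mass of the sampled point on general spaces}\label{s:atoms}

In this section the hypotheses are those of~\cite{DSL23}: points are measurable
and $\sigma$ is \emph{atomless}, meaning that each set of positive measure has
a subset of strictly smaller positive measure. The underlying probability space
is taken to be complete. We first show that these hypotheses do not
imply~\eqref{eq:R}.

\begin{example}\label{ex}
Let $\mathcal C$ be the $\sigma$-algebra of countable and co-countable subsets
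of $[0,1]$. Let $\rho$ be the probability measure on $\mathcal C$ that vanishes
on countable sets, and let $\lambda$ be Lebesgue measure on the Borel
$\sigma$-algebra $\mathcal B$ of $[0,1]$. Set
\[
\X:=[0,1]^2,\qquad\cX:=\mathcal B\otimes\mathcal C,\qquad
\sigma:=\lambda\otimes\rho,\qquad\eta:=\zeta\otimes\rho,
\]
where $\zeta$ is a Dirichlet--Ferguson process on $[0,1]$ with parameter
$\lambda$. Points of $\X$ are measurable. The measure $\sigma$ is atomless,
since $s\mapsto\sigma\big(A\cap([0,s]\times[0,1])\big)$ is continuous for each
$A\in\cX$.

For $A\in\cX$ let $A^*$ be the Borel set of those $u$ for which the section
$\{v:(u,v)\in A\}$ has $\rho$-measure $1$. Then $\eta A=\zeta A^*$ and
$\sigma A=\lambda A^*$, and $A\mapsto A^*$ maps finite partitions of $\X$ to
finite partitions of $[0,1]$, possibly with empty cells. So $\eta$ is a
Dirichlet--Ferguson process with parameter $\sigma$. However, $\eta(x)=0$ for
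all $x\in\X$. For $R(\mu,x,t)=t$, the left-hand side of~\eqref{eq:R} is $0$ and
the right-hand side is $1/2$.
\end{example}

This one test function detects every failure of~\eqref{eq:R}.

\begin{proposition}\label{p:sharp}
Assume that points are measurable and that $\sigma$ is finite, non-zero and
atomless. Let $\eta$ be a Dirichlet--Ferguson process with parameter $\sigma$.
Then~\eqref{eq:R} holds for all non-negative or bounded measurable $R$ if and
only if $\int\eta(x)\dd\eta(x)$ is a random variable with mean $1/(1+\beta)$.
\end{proposition}

\begin{proof}
The condition is the case $R(\mu,x,t)=t$ of~\eqref{eq:R}, so it is necessary.

For sufficiency, recall that a finite atomless measure space has, for each
$m\ge1$, a finite partition $(X_{m,i})_i$ into sets of measure at most
$1/m$~\cite[\S1.12]{Bog07}. The measurable set
$S:=\bigcap_m\bigcup_iX_{m,i}\times X_{m,i}$ contains the diagonal. It is
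$\sigma\otimes\sigma$-null, its measure being at most $\beta/m$ for every $m$.
Put $a(\mu,x):=\mu\{y:(x,y)\in S\}$. This function is measurable
by~\eqref{eq:meas}, and
\[
a(\mu,x)\ge\mu(x),\qquad a(\mu^{x,t},x)=(1-t)\,a(\mu,x)+t .
\]
Since $\E[\eta A]=\sigma A/\beta$, we have
$\int\E[a(\eta,x)]\dd\sigma(x)=(\sigma\otimes\sigma)S/\beta=0$. Therefore
\eqref{eq:F} with $F(\mu,x)=R(\mu,x,a(\mu,x))$ gives~\eqref{eq:R} with
$a(\eta,x)$ in place of $\eta(x)$. In particular,
$\E\big[\int a(\eta,x)\dd\eta(x)\big]=1/(1+\beta)$.

Under the stated condition, the non-negative variable
$\int\big(a(\eta,x)-\eta(x)\big)\dd\eta(x)$ thus has mean zero. Hence, almost
surely, $a(\eta,x)=\eta(x)$ for $\eta$-a.e.\ $x$, and \eqref{eq:R} follows.
\end{proof}

\end{document}
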